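# Sharp Coherence Limits of the Reweighted Method for Gaussian Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The reweighted method of Shi and Qu aims to lower the coherence of an $m\times N$ sensing matrix $A$ by applying $n$ cubic maps to its singular values, each with one free parameter. We determine, to leading order, the smallest mutual coherence that the method can reach. We assume that $m\to\infty$, that $m/N$ stays bounded away from 0 and 1, and that $A$ is a fixed mask, binary or not, of polynomially bounded condition number times a Gaussian dictionary. With $n=\lfloor m^\alpha\rfloor$, exact arithmetic and parameters chosen for the given matrix, the optimum is asymptotic in probability to
$$2\sqrt{(1-\min\{\alpha,1/2\})\log m}$$
times the Welch bound. Thus $m^{o(1)}$ steps cannot beat whitening at leading order, $\sqrt m$ steps gain a factor $\sqrt2$, and no weighting by a function of $AA^T$ gains more. The lower bounds hold for every full-rank, right-orthogonally invariant random matrix in this regime. The matching construction also shows that $O(\sqrt m\log m)$ steps can steer $m$ polynomially conditioned, slightly randomized singular values close to arbitrary prescribed values, up to a common factor.

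**INDEX TERMS** Compressed sensing, coherence, sensing matrix, Newton–Schulz iteration, lower bound.

## I. INTRODUCTION

Compressed sensing (CS) seeks a sparse vector $x\in\mathbb R^N$ satisfying
$$Ax=y,\tag{1}$$
where the sensing matrix $A$ has $m<N$ rows. The mutual coherence $\mu(A)$ certifies recovery: after column normalization, orthogonal matching pursuit finds every $s$-sparse solution if $(2s-1)\mu(A)<1$ [2]. Multiplying (1) by an invertible matrix changes the coherence without changing the solutions or the hardware. No such weighting can pass the Welch bound $\mu_W$ [3].

Many authors have studied coherence and its reduction. Elad [4] optimized projections by shrinking the large Gram entries. Cai and Jiang [5] analyzed unweighted random matrices, whose coherence is asymptotic to $2\sqrt{\log N/m}$ in the Gaussian case. Chen and Peng [6] studied *whitening*, $A\mapsto(AA^T)^{-1/2}A$, and Wang and Qu [7] equalized the singular values through the singular value decomposition (SVD). Tong et al. [8] bounded the coherence of a whitened Gaussian matrix by $O(\sqrt{\log N/m})$. Sasmal et al. [9] gave conditions under which some invertible weighting strictly lowers the coherence.

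Shi and Qu [1] avoid the SVD by the reweighted method
$$A_0=A,\qquad A_{j+1}=\big(a_j\|A_j\|_2^2I-A_jA_j^T\big)A_j,\qquad a_j>1.\tag{2}$$
They proved that the condition number decreases to 1 for suitable parameters, and observed that the mutual coherence moves toward the Welch bound. They left open the analysis of the weighting times $n$ and of the optimal parameters.

Iteration (2) is a scaled Newton–Schulz iteration. The best parameters for whitening a spectrum in a given interval are known from Chen and Chow [10], Amsel et al. [11] and Grishina et al. [12]. To our knowledge, the optimum for coherence has not been determined.

In this paper we determine it for a fixed, polynomially conditioned mask times a Gaussian dictionary, with $m/N$ bounded away from 0 and 1. Theorem 3 shows that, for $n=\lfloor m^\alpha\rfloor$ and with probability tending to one,
$$\inf_{a_0,\dots,a_{n-1}>1}\mu(A_n)=(1+o(1))\,\mu_W\sqrt{4\log m-2\log\min\{n^2,m\}}.\tag{3}$$
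Whitening gives $(1+o(1))\mu_W\sqrt{4\log m}$, so it is not optimal. Yet no choice of parameters comes within a constant factor of the Welch bound. Theorem 1 gives the lower bound in (3), and Theorem 2 supplies the construction. The construction uses exact arithmetic and parameters that depend on $A$.

The term $n^2$ arises because $n$ steps can produce about $\exp(n^2)$ distinguishable spectra. This quadratic effect is known for neural networks. Our count follows Goldberg and Jerrum [13]. Constructions exploiting it were given by Koiran and Sontag [14] and Vardi et al. [15], and Yarotsky and Zhevnerchuk [16] extracted stored information by iterating polynomials. Those networks carry several numbers from layer to layer. Iteration (2) carries only the current singular value, so it needs a different construction.

Section II collects notation and preliminary results. Section III gives the lower bound, Section IV shows that it is attained, and Section V concludes. The proofs are in the appendices.

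## II. PRELIMINARIES

Throughout, $m\to\infty$ and $\rho=m/N$ stays in a compact subset of $(0,1)$. We write "w.h.p." for "with probability tending to one". Constants may depend on this compact set and on parameters declared fixed. The symbol $\tilde O$ hides powers of $\log m$, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ carries its uniform probability measure.

**Definition 1:** For a matrix $A$ with nonzero columns and Gram matrix $G=A^TA$, put
$$\mu(A)=\max_{i\ne j}\frac{|G_{ij}|}{\sqrt{G_{ii}G_{jj}}},\qquad \mu_W=\sqrt{\frac{N-m}{m(N-1)}},\qquad \Lambda=\mu_W\sqrt{\log m}.$$

**Definition 2:** Let $\mu_n^*(A)$ be the infimum of $\mu(A_n)$ over $a_0,\dots,a_{n-1}>1$. Let $\mu^*_{\rm sp}(A)$ be the infimum of $\mu(f(AA^T)A)$ over all real functions $f$ with $f(AA^T)$ invertible.

A step with $a_j\to\infty$ tends to the identity up to scale. Hence $\mu_n^*(A)$ is nonincreasing in $n$. Also $\mu_n^*(A)\ge\mu_{\rm sp}^*(A)$.

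Write $A=U\operatorname{diag}(\sigma)V^T$ with $V\in\mathbb R^{N\times m}$. Then $A_n=U\operatorname{diag}(\sigma^{(n)})V^T$, where
$$\sigma_k^{(j+1)}=\sigma_k^{(j)}\big(c_j-(\sigma_k^{(j)})^2\big),\qquad c_j=a_j\|A_j\|_2^2.\tag{4}$$
The condition $a_j>1$ says that $c_j$ exceeds every current squared singular value. We call such a step *admissible*. By homogeneity, we may rescale between steps. Every matrix in Definition 2 has a Gram matrix
$$G(d)=V\operatorname{diag}(d)V^T,\qquad d_k>0,$$
and we write $\mu(d)$ for its coherence.

**Definition 3:** A random matrix $A$ of rank $m$ is *right-invariant* if its law is unchanged by right multiplication by orthogonal matrices. It follows the *Gaussian model* if $A=B\Psi$, where the mask $B\in\mathbb R^{m\times N'}$ is deterministic, has rank $m$ and has condition number at most $m^b$ for a fixed integer $b\ge1$, and $\Psi\in\mathbb R^{N'\times N}$ has independent standard Gaussian entries.

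The Gaussian model is right-invariant, and $B=I$ gives the standard Gaussian matrix. Any fixed full-rank $m\times N$ mask times a uniformly random orthogonal basis is also right-invariant.

For right-invariant $A$, we list the singular values in random order and take $V$ uniformly distributed and independent of $\sigma$. Put $P=VV^T$, and choose an orthonormal basis $V_0$ of its range as a function of $P$. Then
$$V=V_0Q,\tag{5}$$
where $Q=(q_1,\dots,q_m)$ is a Haar orthogonal matrix independent of $(P,\sigma)$.

We use four published results, in which $c$ and $C$ are absolute constants.

**(F1)** [17, Thm. 5.17] If $F$ is $L$-Lipschitz on $SO(k)$ in the Frobenius norm and $k\ge3$, then $\Pr(|F-\mathbb EF|>Lt)\le2e^{-ckt^2}$ under Haar measure.

**(F2)** [13], [18] A list of $L\ge n$ real polynomials of degree at most $D$ in $n$ variables has at most $(8eDL/n)^n$ sign patterns in $\{-,0,+\}^L$.

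**(F3)** (Nazarov [19]) If $f(\theta)=\sum_{j=1}^{\ell}z_je^{ik_j\theta}$ with distinct integers $k_j$, and $E\subset[0,2\pi]$ has positive measure, then $\sum_j|z_j|\le(C/|E|)^{\ell-1}\sup_E|f|$.

**(F4)** (Erdős–Turán–Koksma [20, Thm. 1.21]) For a probability measure $\nu$ on $\mathbb T^2$ and an integer $L\ge2$, the $\nu$-measure of a box differs from its uniform measure by at most
$$C\Big(L^{-1}+\log^2L\max_{0<\|k\|_\infty\le L}|\hat\nu(k)|\Big).$$

For fixed $0<\beta<2$, define a threshold and the set of entries of $P$ that exceed it:
$$\tau=\rho\Lambda\sqrt{4-2\beta},\qquad \mathcal E=\{(i,j):i\ne j,\ |P_{ij}|>\tau\},\qquad K=|\mathcal E|.\tag{6}$$

**Lemma 1:** For right-invariant $A$, the following hold w.h.p.

- (a) Uniformly in the indices, $P_{ii}=\rho+\tilde O(m^{-1/2})$, $|P_{ij}|\le(2+o(1))\rho\Lambda$ for $i\ne j$, and $V_{ik}^2=O(\log m/m)$.
- (b) $K=m^{\beta+o(1)}$.
- (c) If $\beta<1$, each index occurs in $O(1)$ pairs of $\mathcal E$.

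The whitened matrix has Gram matrix $P$. By (a), and by (b) with small $\beta$, its coherence is $(2+o(1))\Lambda$ w.h.p.

**Lemma 2:** Let $M\in\mathbb R^{m\times m}$ be symmetric, $d\in\mathbb R^m$ and $u\ge1$. For Haar $Q$, with probability at least $1-2e^{-u}$,
$$\Big|\sum_kd_k\Big(q_k^TMq_k-\frac{\operatorname{tr}M}{m}\Big)\Big|\le\frac{C\|d\|_2}{m}\big(\|M\|_F\sqrt u+\|M\|_2u\big).$$

**Lemma 3:** Fix positive singular values $\sigma$ and $1\le n\le m$. Let $\mathcal D_n$ be the set of vectors $d_k=(\sigma_k^{(n)})^2/\|\sigma^{(n)}\|_2^2$ reachable in $n$ admissible steps. Then $\mathcal D_n$ has an $m^{-3}$-net in the $\ell_\infty$ norm consisting of at most $\exp(Cn(n+\log m))$ of its points.

Appendix A proves these lemmas.

## III. A LOWER BOUND FOR ALL WEIGHTED PARAMETERS

The next theorem allows the parameters to be chosen with full knowledge of $A$.

**Theorem 1:** Let $A$ be right-invariant, and fix $\varepsilon>0$ and $0<\alpha<1/2$. Then w.h.p.
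$$\mu_n^*(A)\ge\big(2\sqrt{1-\alpha}-\varepsilon\big)\Lambda\quad\text{for all }n\le m^\alpha,\tag{7}$$
and
$$\mu^*_{\rm sp}(A)\ge(\sqrt2-\varepsilon)\Lambda.\tag{8}$$

The proof is in Appendix B. It shows that the large entries of $P$ cannot all be reduced once their number is much larger than $\min\{n^2,m\}$.

Letting $\alpha\to0$ in (7) shows that $m^{o(1)}$ steps cannot improve the leading constant of whitening. Inequality (8) covers any number of steps, and also iterations of any higher degree.

## IV. A CONSTRUCTION AND THE SHARPNESS OF THE BOUND

On a tight cluster of singular values, one step can simulate any quadratic map. Let $f(u)=f_0+f_1u+f_2u^2$ with $f_2\ne0$, and put $c=3-3\delta f_1/f_2$. Direct expansion gives
$$(1+\delta u)\big(c-(1+\delta u)^2\big)=\lambda(1+\delta'u'),\tag{9}$$
where
$$\lambda=c-1+\frac{3\delta^2f_0}{f_2},\qquad\delta'=-\frac{3\delta^2}{\lambda f_2},\qquad u'=f(u)+\frac{f_2\delta u^3}{3}.$$
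To *simulate* $f$ means to take this step, divide by $\lambda$, and continue with $(\delta',u')$. We use the maps
$$T(u)=2u^2-1,\qquad R_\epsilon(u)=u+\epsilon(1-u^2),\qquad g(t)=t(5-t^2)/4,$$
and write $g^p$ for the $p$-th iterate of $g$.

> **Algorithm 1** Reweighting with label $\omega$
>
> **Input:** singular values in $[m^{-b},1]$; integers $p,r,h$ with $h\ge r$; $H=2^h$; a label $\omega\in\{1,\dots,H\}^r$; an amplitude $\gamma$.
>
> 1. **Contract.** Apply $g$ a total of $p$ times, using steps with $c=5$. Write the results as $1+\delta_0u_k$, where $\delta_0=2(1-g^p(m^{-b}))$.
> 2. **Encode.** For $j=1,\dots,r$, simulate $R_{\omega_j/H^4}$ and then $T$.
> 3. **Amplify.** Simulate $T$ a further $5h-r$ times.
> 4. **Expand.** Take one step with $c=1+2|\delta|/\gamma$, for the current $\delta$.

With $p$ and $h$ of order $r\log m$, the algorithm takes $O(r\log m)$ steps and has $\exp(\Theta(r^2\log m))$ labels. We show that the outputs of different labels are almost pairwise independent. They therefore hit any prescribed set that is not too small.

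**Theorem 2:** Fix $b\ge1$. Let $\sigma_1,\dots,\sigma_m$ be independent, each uniform on a subinterval of $[m^{-b},1]$ of length at least $m^{-b}$. Let $0<\gamma\le1-1/m$ and $S\ge\log m$, and let $\mathcal T\subset\mathbb T^m$ be a deterministic set of measure at least $e^{-S}$. With probability $1-O(m^{-2})$, there are $n=O(\sqrt{S\log m})$ admissible steps, a number $\lambda>0$ and a point $\phi\in\mathcal T$ such that
$$|\lambda\sigma_k^{(n)}-1-\gamma\cos\phi_k|\le7/m\quad\text{for all }k.\tag{10}$$

**Corollary 1:** Let $\sigma$ be as in Theorem 2 and let $z\in[0,1]^m$ be deterministic. With probability $1-O(m^{-2})$, some $n=O(\sqrt m\log m)$ admissible steps and some $\lambda>0$ give $\|\lambda\sigma^{(n)}-z\|_\infty\le5/m$. Conversely, there is an absolute $c>0$ such that, for any positive $\sigma$, only an $o(1)$ fraction of the targets in $[1/2,1]^m$ can be matched to this accuracy within $c\sqrt{m\log m}$ steps.

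Appendix C proves both statements. To apply Theorem 2, we need a large set of spectra with small coherence, and we need the singular values of $A$ to be locally uniform.

**Lemma 4:** Let $A$ be right-invariant, fix $0<\beta<1$, and put $\gamma=1/\log m$. W.h.p. there is a set $\mathcal T\subset\mathbb T^m$, depending only on $V$ and of measure at least $\exp(-m^{\beta+o(1)})$, with the following property. If $\phi\in\mathcal T$ and $|z_k-1-\gamma\cos\phi_k|\le7/m$ for all $k$, then
$$\mu(\operatorname{diag}(z)V^T)\le\big(\sqrt{4-2\beta}+o(1)\big)\Lambda.\tag{11}$$

**Lemma 5:** In the Gaussian model, scale $B$ so that $\|B\|_2=1/(3\sqrt N)$, and put $b'=2b+9$. There is a family of disjoint cubes of side $m^{-b'}$ in $[m^{-b'},1]^m$ whose union contains $\sigma$ w.h.p. On each cube, the density of $\sigma$ is constant up to a factor $1+O(1/m)$.

Appendix D proves these lemmas.

**Theorem 3:** Let $A$ follow the Gaussian model, fix $\alpha>0$, and let $n=\lfloor m^\alpha\rfloor$. Then, in probability,
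$$\frac{\mu_n^*(A)}{\Lambda}\to2\sqrt{1-\min\{\alpha,1/2\}},\qquad\frac{\mu^*_{\rm sp}(A)}{\Lambda}\to\sqrt2.$$

The proof is in Appendix E.

If an SVD is allowed, the gain over whitening has a closed form. Fix $\beta<1$, and let $Z$ agree with $P$ on $\mathcal E$ and vanish elsewhere. Replace the squared singular values by
$$d_k=1-\frac{m+2}{2\rho^2}(V^TZV)_{kk}.\tag{12}$$
By (21) and (22) below, w.h.p. $d_k=1+o(1)$ for all $k$ and $\mu(d)\le(\sqrt{4-2\beta}+o(1))\Lambda$. The constant approaches $\sqrt2$ as $\beta\to1$.

## V. CONCLUSION

For the Gaussian model with $m/N$ bounded away from 0 and 1, we have found the leading-order trade-off between the weighting times and the mutual coherence of the reweighted method. In units of $\mu_W\sqrt{\log m}$, the optimum falls from 2 to $\sqrt2$ as the exponent of $n$ grows from 0 to $1/2$, and then stops falling.

The parameters behind Theorem 3 need very high precision, and we give no efficient way to find the right label. Formula (12) is the computable route to the same gain. Our results cover binary masks with a random dictionary. They do not cover a binary matrix used alone or with a fixed wavelet basis, as in the experiments of [1]. Whether (3) holds there remains open.

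## APPENDIX A
## PROOFS OF LEMMAS 1–3

*Proof of Lemma 1:* The matrix $P$ is the conjugate of a fixed projection by a Haar element of $SO(N)$, and it is a 2-Lipschitz function of that element. By (F1), $P_{ii}=\rho+O(\sqrt{\log m/m})$ outside an event of probability $O(m^{-10})$.

Fix $i$. The vector $(P_{ij})_{j\ne i}$ has squared length $P_{ii}(1-P_{ii})$ and is rotation invariant given $P_{ii}$. Its direction can thus be represented by a standard Gaussian vector $(\zeta_j)_{j\ne i}$. Since $\rho^2\mu_W^2=\rho(1-\rho)/(N-1)$, outside an event of probability $O(m^{-10})$ we have
$$P_{ij}=(1+o(1))\rho\mu_W\zeta_j\quad\text{for all }j\ne i.\tag{13}$$
A union bound gives the first two claims of (a). The third holds because each column of $V$ is uniform on the sphere.

By (13), each of the events $|P_{ij}|>\tau$ and $|P_{ij}|>\tau+\rho\mu_W$ has probability $m^{\beta-2+o(1)}$. Markov's inequality gives the upper bound in (b). For the lower bound, put
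$$F=\Big(\sum_{i\ne j}(|P_{ij}|-\tau)_+^2\Big)^{1/2}.$$
Then $\mathbb EF^2\ge m^{\beta-1+o(1)}$, while $\operatorname{Var}F=O(1/m)$ by (F1). Hence $F^2\ge m^{\beta-1+o(1)}$ w.h.p. Part (a) gives $F^2=\tilde O(K/m)$, which proves (b).

For (c), fix an integer $\ell>2/(1-\beta)$. By (13), a given row contains at least $\ell$ pairs of $\mathcal E$ with probability at most $(m^{\beta-1+o(1)})^\ell+O(m^{-10})=o(1/m)$. ∎

*Proof of Lemma 2:* We compare with a Gaussian matrix through the polar decomposition, as in Tropp [21]. Subtracting a multiple of $I$ does not increase $\|M\|_F$ and at most doubles $\|M\|_2$ when it makes $M$ traceless. So assume $\operatorname{tr}M=0$.

Write a standard Gaussian $m\times m$ matrix as $\Gamma=WQ$, where $W=(\Gamma\Gamma^T)^{1/2}$ is independent of the Haar matrix $Q$. The map $X\mapsto\mathbb E[WXW]$ on symmetric matrices is self-adjoint, commutes with orthogonal conjugation, and sends $I$ to $mI$. The traceless symmetric matrices form an irreducible representation, so the map acts on them as a scalar $\kappa$. Taking $X=e_1e_2^T+e_2e_1^T$ and using $W\succeq W^2/\|W\|_2$ gives
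$$\kappa=\mathbb E[W_{11}W_{22}+W_{12}^2]\ge\mathbb E\frac{(\Gamma\Gamma^T)_{11}(\Gamma\Gamma^T)_{22}}{\|\Gamma\|_2^2}\ge cm.$$

Let $D=\operatorname{diag}(d)$ and $\xi=\operatorname{tr}(MQDQ^T)$. Then $\kappa\xi=\mathbb E[\operatorname{tr}(M\Gamma D\Gamma^T)\mid Q]$. The trace on the right is distributed as $\sum_{i,k}\lambda_id_k(\Gamma_{ik}^2-1)$, where the $\lambda_i$ are the eigenvalues of $M$. Jensen's inequality yields
$$\mathbb Ee^{t\kappa\xi}\le\exp\big(2t^2\|M\|_F^2\|d\|_2^2\big)\quad\text{for }|t|\le\frac1{4\|M\|_2\|d\|_2}.$$
The Chernoff bound completes the proof. ∎

*Proof of Lemma 3:* By (4), each $\sigma_k^{(n)}$ is a polynomial of degree at most $3^{n-1}$ in $(c_0,\dots,c_{n-1})$. Consider the polynomials
$$(\sigma_k^{(n)})^2-jm^{-3}\|\sigma^{(n)}\|_2^2,\qquad1\le k\le m,\quad0\le j\le m^3.$$
By (F2), they have at most $\exp(Cn(n+\log m))$ sign patterns. Two admissible parameter vectors with the same pattern give points of $\mathcal D_n$ at distance at most $m^{-3}$. Choose one point for each pattern that an admissible vector realizes. ∎

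## APPENDIX B
## PROOF OF THEOREM 1

*Proof:* Fix $\beta\in(0,2)$ and $\epsilon\in(0,1)$, and put $t=(1-\epsilon)\tau/\rho$. Condition on $\sigma$ and on a matrix $P$ satisfying the conclusions of Lemma 1 about $P$. Normalize $d$ so that $\sum_kd_k=1$.

Let $\Delta_i$ be the number of pairs of $\mathcal E$ in row $i$. Define a symmetric matrix $Y$ by
$$Y_{ij}=\operatorname{sign}P_{ij}\ \text{ on }\mathcal E,\qquad Y_{ii}=-t\Delta_i,$$
with all other entries zero. If $\mu(d)\le t$, then $|G(d)_{ij}|\le t(G(d)_{ii}+G(d)_{jj})/2$ for $i\ne j$. Summing over $\mathcal E$ shows that
$$\mu(d)\le t\quad\Longrightarrow\quad\langle Y,G(d)\rangle\le0.\tag{14}$$

Put $M=V_0^TYV_0$. By (5), $\langle Y,G(d)\rangle=\sum_kd_kq_k^TMq_k$. For large $m$,
$$\operatorname{tr}M=\langle Y,P\rangle\ge K\big(\tau-t\max_iP_{ii}\big)\ge\frac{K}{\sqrt m},\qquad\|M\|_F^2\le K+t^2NK=\tilde O(K).\tag{15}$$

*All spectral weightings.* Take $\beta>1$. Apply Lemma 2 with $d=e_k$ and $u=2\log m$. W.h.p., for every $k$,
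$$m\,q_k^TMq_k\ge K/\sqrt m-\tilde O(\sqrt K)>0,$$
because $K=m^{\beta+o(1)}$. Thus $\langle Y,G(d)\rangle>0$ for every positive $d$, and (14) gives $\mu^*_{\rm sp}(A)\ge t$. Choosing $\beta$ close to 1 and $\epsilon$ small proves (8).

*At most $m^\alpha$ steps.* By monotonicity, assume $n=\lfloor m^\alpha\rfloor$. Take $2\alpha<\beta<1$. Lemma 1(c) gives $\|M\|_2\le\|Y\|_2=O(1)$.

The net of Lemma 3 depends only on $\sigma$. Apply Lemma 2 to each of its points with $u=C'm^{2\alpha}$, where $C'$ is large enough for a union bound. Since $u\le Km^{-c}$ for some $c>0$, w.h.p. every net point $d'$ with $\|d'\|_2\le m^{-1/2}\log m$ satisfies
$$\langle Y,G(d')\rangle\ge m^{-3/2}\big(K-\tilde O(\sqrt{Ku}+u)\big)\ge\tfrac12Km^{-3/2}.\tag{16}$$

Suppose that $d\in\mathcal D_n$ and $\mu(d)\le t$. The diagonal entries of $G(d)$ sum to 1 and are at most $\max_{i,k}V_{ik}^2$. On the event of Lemma 1(a),
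$$\|d\|_2^2=\|G(d)\|_F^2\le t^2+\max_iG(d)_{ii}=O(\log m/m).$$
So (16) applies to a nearest net point $d'$. Moreover,
$$|\langle Y,G(d)-G(d')\rangle|\le\|M\|_2\|d-d'\|_1=O(m^{-2}).$$
Hence $\langle Y,G(d)\rangle>0$, contradicting (14). Therefore $\mu_n^*(A)\ge t$. Choosing $\beta$ close to $2\alpha$ and $\epsilon$ small proves (7). ∎

## APPENDIX C
## PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2:* Run Algorithm 1 with
$$r=\lceil\sqrt{S/\log m}\rceil,\qquad h=\lceil C_1r\log_2m\rceil,$$
where $C_1=C_1(b)$ is chosen in Step 4. Then $H\ge m^{C_1r}$, and $\ell=r+5h$ quadratics are simulated.

*Step 1: Contraction.* The map $g$ is increasing on $[0,1]$ and fixes 1. On this interval, $1/2\le g'\le5/4$ and $|g''/g'|\le3$. Also $g(t)\ge19t/16$ for $t\le1/2$, and $1-g(t)\le13(1-t)/16$ for $t\ge1/2$. Thus $p_0=O(\log m)$ iterations send $J=[m^{-b},1]$ into $[3/4,1]$, where $g'\le53/64$. We can therefore choose $p=O(h)$ with
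$$0<\delta_0\le10^{-\ell}/H.\tag{17}$$
The total number of steps is $p+\ell+1=O(\sqrt{S\log m})$.

After $p_0$ iterations, the derivatives $(g^j)'$ and the lengths of $g^j(J)$ decay geometrically. The identity $\log(g^p)'=\sum_{j<p}\log(g'\circ g^j)$ then shows that $\log(g^p)'$ has oscillation $O(\log m)$ and Lipschitz constant $m^{O(1)}$ on $J$, uniformly in $p$.

The function $u(t)=(g^p(t)-1)/\delta_0$ maps $J$ onto $[-1/2,0]$. Hence $\theta(t)=\arccos u(t)$ satisfies $m^{-C}\le|\theta'|\le m^C$, and $\log|\theta'|$ is $m^C$-Lipschitz, with $C=C(b)$.

Divide the range of each $\sigma_k$ into equal intervals of length comparable to $m^{-b-C-3}$, and condition on the intervals that contain the $\sigma_k$. The angles $\theta_k=\theta(\sigma_k)$ remain independent. Each is supported on an interval $I_k\subset[0,\pi]$ of length at least $m^{-C_0}$, with density constant up to a factor $1+O(m^{-3})$. The constant $C_0$ depends only on $b$.

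*Step 2: Simulation.* Each simulated quadratic maps $[-1,1]$ into itself and is 10-Lipschitz on $[-2,2]$. Its coefficients have modulus at most 2, and $|f_2|\ge H^{-4}$.

Suppose $|u|\le2$ and $0<|\delta|\le H^{-4}/100$. In (9) we then have $c>2.9$ and $\lambda>1.9$, so the step is admissible. Also $0<|\delta'|\le|\delta|$ and $|u'-f(u)|\le6|\delta|$. By (17) and induction, these conditions hold throughout, and the final $u_k$ differs from the value of the exact composition by at most $10^\ell\delta_0\le1/H$.

The last simulated map is $T$, so $\delta<0$ before the expansion. In that step,
$$c-(1+\delta u_k)^2=\frac{2|\delta|}{\gamma}\Big(1+\gamma u_k-\tfrac12\gamma|\delta|u_k^2\Big)>0,$$
since $\gamma\le1-1/m$ and $|u_k|\le1+1/H$. The step is admissible, and the output is proportional to $1+\gamma u_k+O(1/H)$.

*Step 3: The phase of the output.* We have
$$1-R_\epsilon(u)^2=(1-u^2)\big(1-\epsilon(1+u)\big)\big(1+\epsilon(1-u)\big).$$
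For $0<\theta<\pi$ and $0\le\epsilon\le1/4$, it follows that
$$\partial_\epsilon\arccos R_\epsilon(\cos\theta)=-(1+O(\epsilon))\sin\theta.$$
Integrating, and using symmetry and periodicity, we obtain uniformly for real $\theta$
$$R_\epsilon(\cos\theta)=\cos\big(\theta-\epsilon\sin\theta+O(\epsilon^2)\big).$$

Put $\epsilon_j=\omega_j/H^4\le H^{-3}$. Starting from $\cos\theta$, the exact composition after $j$ encoding rounds equals $\cos(2^j\vartheta_j)$, where $\vartheta_0=\theta$ and
$$\vartheta_j=\vartheta_{j-1}-2^{1-j}\big(\epsilon_j\sin(2^{j-1}\vartheta_{j-1})+O(H^{-6})\big).$$
Thus $|\vartheta_j-\theta|=O(H^{-3})$. Replacing $\vartheta_{j-1}$ by $\theta$ inside the sine changes each increment by $O(H^{-6})$. Amplification produces $\cos(H^5\vartheta_r)$. So the output is proportional to
$$1+\gamma\cos\Phi_\omega(\theta_k)+O(r/H),\qquad\Phi_\omega(\theta)=H^5\theta-H\sum_{j=1}^r2^{1-j}\omega_j\sin(2^{j-1}\theta).\tag{18}$$

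*Step 4: Two labels are almost independent.* Let $\omega\ne\omega'$ and $(v,v')\in\mathbb Z^2\setminus\{0\}$. The function $\psi=v\Phi_\omega+v'\Phi_{\omega'}$ has derivative
$$\psi'(\theta)=(v+v')H^5-H\sum_{j=1}^r(v\omega_j+v'\omega_j')\cos(2^{j-1}\theta).$$
This is a sum of at most $2r+1$ exponentials, whose coefficients have total modulus at least $H$. Indeed, either $v+v'\ne0$, or some $v(\omega_j-\omega_j')$ is a nonzero integer. By (F3), the set $\{|\psi'|\le\sqrt H\}\subset[0,2\pi]$ has measure $O(H^{-1/(4r)})$.

Since $\psi'$ has degree at most $2^{r-1}$, the rest of $I_k$ splits into $O(2^r)$ intervals on which $\psi'$ is monotone and $|\psi'|>\sqrt H$. Integration by parts bounds the integral of $e^{i\psi}$ over each by $O(H^{-1/2})$. Taking $C_1=4(C_0+6)$ gives
$$\frac1{|I_k|}\Big|\int_{I_k}e^{i\psi}\Big|\le Cm^{C_0}\big(H^{-1/(4r)}+2^rH^{-1/2}\big)=O(m^{-6}).$$

Divide the circle into $m$ equal arcs. Apply (F4) with $L=m^6$, and include the density factor from Step 1. The pair $(\Phi_\omega(\theta_k),\Phi_{\omega'}(\theta_k))$ then lies in any prescribed pair of arcs with probability
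$$m^{-2}\big(1+O(m^{-3})\big).\tag{19}$$

*Step 5: The second moment.* The arcs divide $\mathbb T^m$ into $m^m$ cubes. Let $\mathcal T'$ be the union of the cubes meeting $\mathcal T$, and let $w\ge e^{-S}$ be its measure. Call $\omega$ successful if $(\Phi_\omega(\theta_k))_{k\le m}\in\mathcal T'$.

By (19) and independence over $k$, one label succeeds with probability $w(1+O(m^{-2}))$. Two distinct labels both succeed with probability $w^2(1+O(m^{-2}))$. The number $X$ of successful labels therefore satisfies
$$\mathbb EX\ge\tfrac12H^re^{-S}\ge\tfrac12e^{(C_1-1)S}\ge m^2,\qquad\operatorname{Var}X\le\mathbb EX+O(m^{-2})(\mathbb EX)^2.$$
Chebyshev's inequality gives $\Pr(X=0)=O(m^{-2})$. The phase vector of a successful label is within $2\pi/m$ of a point of $\mathcal T$ in every coordinate. Since $r/H=o(1/m)$, (18) gives (10). ∎

*Proof of Corollary 1:* Choose $\phi^*$ with $1+\cos\phi_k^*=2z_k$. Apply Theorem 2 with $\gamma=1-1/m$ and $\mathcal T=\{\|\phi-\phi^*\|_\infty\le1/m\}$, so that $S=m\log(\pi m)$. Then $\|\lambda\sigma^{(n)}-2z\|_\infty\le9/m$, which proves the first claim.

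If $z\in[1/2,1]^m$ is matched in $n\le m$ steps, the corresponding $d\in\mathcal D_n$ has all coordinates of order $1/m$. Hence $z$ is within $O(1/m)$, in the $\ell_\infty$ norm, of the ray through $(\sqrt{d_k'})_k$ for a net point $d'$ of Lemma 3. Each ray accounts for volume at most $Cm(C/m)^m$. Summing over the net points and over $n\le c\sqrt{m\log m}$ gives volume $o(2^{-m})$ when $c$ is small. ∎

## APPENDIX D
## PROOFS OF LEMMAS 4 AND 5

*Proof of Lemma 4:* Condition on a matrix $P$ satisfying the conclusions of Lemma 1 about $P$. Let $Z$ agree with $P$ on $\mathcal E$ and vanish elsewhere, so that $|P_{ij}-Z_{ij}|\le\tau$ for $i\ne j$. Put $M=V_0^TZV_0$. Then
$$\|M\|_F^2\le\|Z\|_F^2=\operatorname{tr}M=\tilde O(K/m)=o(1).\tag{20}$$

Let $X^{ij}=V_0^T(e_ie_j^T+e_je_i^T)V_0/2$. It has trace $P_{ij}$ and Frobenius norm at most 1, and $q_k^TX^{ij}q_k=V_{ik}V_{jk}$. Define
$$w_k=q_k^TMq_k=(V^TZV)_{kk},\qquad F_{ij}=\sum_kw_kV_{ik}V_{jk}.$$
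By Lemma 2 and (20), outside an event of probability $O(m^{-10})$, all indices satisfy
$$|w_k|\le\xi=\tilde O(\sqrt K\,m^{-3/2}),\qquad|V_{ik}V_{jk}|\le\xi'=O(\log m/m),\tag{21}$$
where $\xi$ and $\xi'$ do not depend on $Q$.

We claim that w.h.p., uniformly for $i\ne j$,
$$\frac{m+2}{2\rho^2}F_{ij}=Z_{ij}+o(m^{-1/2}).\tag{22}$$

*The mean.* The fourth moments of a uniform unit vector give
$$(m+2)\,\mathbb EF_{ij}=P_{ij}\operatorname{tr}M+2(PZP)_{ij}.$$
The first term is $\tilde O(Km^{-3/2})$. Expand $(PZP)_{ij}=\sum_{(i',j')\in\mathcal E}P_{ii'}Z_{i'j'}P_{j'j}$ and consider three kinds of terms.

- The pair $(i',j')=(i,j)$ contributes $\rho^2Z_{ij}+\tilde O(1/m)$.
- By Lemma 1(c), $O(1)$ pairs satisfy exactly one of $i'=i$ and $j'=j$. Each contributes $\tilde O(1/m)$.
- The remaining pairs contribute $\tilde O(Km^{-3/2})$ in total.

Since $\beta<1$, (22) holds with $\mathbb EF_{ij}$ in place of $F_{ij}$.

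*The fluctuation.* Define $\tilde F_{ij}$ by clipping $w_k$ to $[-\xi,\xi]$ and $V_{ik}V_{jk}$ to $[-\xi',\xi']$ in each summand. It equals $F_{ij}$ on the event (21). Both quantities are bounded by $m$, so their means differ by $O(m^{-9})$. For symmetric $X$ and orthogonal $Q,\hat Q$, the Cauchy–Schwarz inequality gives
$$\sum_k|q_k^TXq_k-\hat q_k^TX\hat q_k|\le2\|X\|_F\|Q-\hat Q\|_F.$$
So $\tilde F_{ij}$ has Lipschitz constant at most $2\xi'\|M\|_F+2\xi=\tilde O(\sqrt K\,m^{-3/2})$. It is unchanged when a column of $Q$ changes sign, so (F1) applies. W.h.p. all the deviations from the means are $\tilde O(\sqrt K\,m^{-2})=o(m^{-3/2})$. This proves (22).

*A large set of good spectra.* Fix $V$ satisfying (21) and (22), and put
$$\eta_k=-\frac{(m+2)w_k}{4\rho^2\gamma}.$$
Then $\max_k|\eta_k|=o(1)$ and $\|\eta\|_2^2=\tilde O(K)$. Let $\nu$ be the probability measure on $\mathbb T^m$ with density $\prod_k(1+2\eta_k\cos\phi_k)$.

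Under $\nu$, the variables $d_k=(1+\gamma\cos\phi_k)^2$ are independent. They lie in an interval of length $4\gamma$ and have means $1+\gamma^2/2+2\gamma\eta_k$. By (22),
$$\mathbb E_\nu G(d)_{ij}=P_{ij}-Z_{ij}+o(m^{-1/2})\quad(i\ne j).$$
Also $\sum_kV_{ik}^2V_{jk}^2\le\xi'$. Since $\gamma=1/\log m$, Hoeffding's inequality and a union bound give a constant $C$ for which
$$\mathcal T=\Big\{\phi:\max_{i\ne j}|G(d)_{ij}|\le\tau+Cm^{-1/2}\Big\}$$
satisfies $\nu(\mathcal T)\ge1/2$. The square of the density of $\nu$ has integral $\prod_k(1+2\eta_k^2)$. By the Cauchy–Schwarz inequality, the uniform measure of $\mathcal T$ is at least
$$\tfrac14e^{-2\|\eta\|_2^2}\ge\exp(-m^{\beta+o(1)}).$$

Finally, $G(d)_{ii}\ge(1-\gamma)^2P_{ii}=\rho-o(1)$. Replacing $d_k$ by $z_k^2$ changes every Gram entry by $O(1/m)$. Since $m^{-1/2}=o(\tau)$, (11) follows. ∎

*Proof of Lemma 5:* The columns of $A$ are independent centered Gaussian vectors with covariance $\Sigma=BB^T$. The singular values of a standard Gaussian $m\times N$ matrix lie in $[c\sqrt N,2\sqrt N]$ w.h.p. [2, Ch. 9]. Hence $\sigma\in[2m^{-b-1},2/3]^m$ w.h.p.

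By [22, Thm. 3.2.18], the density of $\sigma$ is proportional to
$$p(\sigma)=w(\sigma)\prod_k\sigma_k^{N-m}\prod_{k<l}|\sigma_k^2-\sigma_l^2|,$$
where
$$w(\sigma)=\int\exp\Big(-\tfrac12\operatorname{tr}\big(\Sigma^{-1}U\operatorname{diag}(\sigma)^2U^T\big)\Big)\,dU$$
and $dU$ is Haar measure on the orthogonal group. For $\sigma_k\le1$, we have $|\partial_k\log w|\le\|\Sigma^{-1}\|_2=O(m^{2b+1})$.

As a function of one coordinate, $p=w|f|$ for a polynomial $f$ of degree at most $N+m$. On an interval $I\subset[0,1]$ of length $m^{-2b-1}$, the weight $w$ varies by a bounded factor. Markov's inequality for polynomial derivatives gives $\sup_I|f|\le Cm^2|I|^{-1}\int_I|f|$. Thus the conditional density of one singular value, given the others, is $O(m^{2b+3})$ on $[0,1]$. The probability that two singular values in $[0,1]$ are within $m^{-2b-6}$ of each other is therefore $O(1/m)$.

Tile $\mathbb R^m$ by cubes of side $m^{-2b-9}$. Keep those containing a point of $[2m^{-b-1},2/3]^m$ whose coordinates are more than $m^{-2b-6}$ apart. Their union contains $\sigma$ w.h.p. On each such cube, $|\partial_k\log p|=O(m^{2b+7})$ for every $k$, so $\log p$ varies by $O(1/m)$. ∎

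## APPENDIX E
## PROOF OF THEOREM 3

*Proof:* The lower bounds follow from Theorem 1 and $\mu_n^*(A)\ge\mu_{\rm sp}^*(A)$.

For the upper bound, fix $0<\beta<\min\{2\alpha,1\}$. Condition on a matrix $V$ for which Lemma 4 provides a set $\mathcal T$. Since $\sigma$ is independent of $V$, its law is unchanged. Condition further on the cube of Lemma 5 that contains $\sigma$. The conditional law is within $O(1/m)$, in total variation, of the uniform law on that cube.

Apply Theorem 2 with exponent $b'$, $\gamma=1/\log m$ and $S=m^{\beta+o(1)}$. W.h.p. it gives at most $m^{\beta/2+o(1)}\le n$ admissible steps whose output satisfies (10). By Lemma 4 and the monotonicity of $\mu_n^*$,
$$\mu_n^*(A)\le\big(\sqrt{4-2\beta}+o(1)\big)\Lambda.$$
Letting $\beta$ approach $\min\{2\alpha,1\}$ proves the first limit. The second follows from (8) and the case $\alpha=1/2$. ∎

## REFERENCES

[1] L. Shi and G. Qu, "An improved reweighted method for optimizing the sensing matrix of compressed sensing," *IEEE Access*, vol. 12, 2024, doi: 10.1109/ACCESS.2024.3386223.

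[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] L. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[4] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.*, vol. 55, no. 12, pp. 5695–5702, 2007.

[5] T. T. Cai and T. Jiang, "Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices," *Ann. Statist.*, vol. 39, no. 3, pp. 1496–1525, 2011.

[6] Y. Chen and J. Peng, "Improved mutual coherence of some random overcomplete dictionaries for sparse representation," arXiv:1411.1520, 2014.

[7] Q. Wang and G. Qu, "Restricted isometry constant improvement based on a singular value decomposition-weighted measurement matrix for compressed sensing," *IET Commun.*, vol. 11, no. 11, pp. 1706–1718, 2017.

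[8] Z. Tong, J. Wang, and S. Han, "Preconditioned multiple orthogonal least squares and applications in ghost imaging via sparsity constraint," arXiv:1910.04926, 2019.

[9] P. Sasmal, P. Theeda, P. Jampana, and C. S. Sastry, "Nullspace property for optimality of minimum frame angle under invertible linear operators," *IEEE Signal Process. Lett.*, vol. 28, pp. 1928–1932, 2021.

[10] J. Chen and E. Chow, "A stable scaling of Newton–Schulz for improving the sign function computation of a Hermitian matrix," preprint, Argonne National Laboratory, 2014.

[11] N. Amsel, D. Persson, C. Musco, and R. M. Gower, "The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm," arXiv:2505.16932, 2025.

[12] E. Grishina, M. Smirnov, and M. Rakhuba, "Accelerating Newton–Schulz iteration for orthogonalization via Chebyshev-type polynomials," arXiv:2506.10935, 2025.

[13] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, pp. 131–148, 1995.

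[14] P. Koiran and E. D. Sontag, "Neural networks with quadratic VC dimension," *J. Comput. Syst. Sci.*, vol. 54, no. 1, pp. 190–198, 1997.

[15] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," in *Proc. ICLR*, 2022.

[16] D. Yarotsky and A. Zhevnerchuk, "The phase diagram of approximation rates for deep neural networks," in *Proc. NeurIPS*, 2020.

[17] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[19] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, no. 4, pp. 663–717, 1994.

[20] M. Drmota and R. F. Tichy, *Sequences, Discrepancies and Applications*. Springer, 1997.

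[21] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," *Probab. Theory Relat. Fields*, vol. 153, pp. 759–769, 2012.

[22] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
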